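# Intersecting Families of Sets without Excision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological Helly theorem draws two conclusions about a finite family of open sets in $R^n$, any $n+1$ or fewer of which have acyclic intersection: the whole family intersects, and its intersection is acyclic. Chichilnisky stated it in singular homology for sets that need not be open, under an excision hypothesis. We examine what remains when that hypothesis is dropped. The first conclusion holds for arbitrary sets, and the intersection is connected. The second holds for arbitrary sets when $n\le2$, and for $n\ge3$ it fails whatever number replaces $n+1$. Our main construction gives, for every $r\ge 2$, a family of $r$ compact sets in $R^9$ whose proper subfamilies all have acyclic intersection and acyclic union, while the intersection of the whole family has nonzero reduced singular homology in every degree $q\ge0$. In particular, it is not path connected.

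1. Introduction
2. Definitions
3. Duality and nonempty intersection
4. Families in the plane and in three-space
5. Crooked sets and reduction of dimension
6. Intersections with homology in every degree
7. Excisive families and cones of prices

References

## 1. Introduction

An old problem in geometry is to deduce properties of the intersection of many sets from the intersections of a few. Helly [13] showed that convexity can be replaced here by homology. In the form proved by Debrunner [7], his theorem concerns a finite family of open sets in $R^n$. If any $n+1$ or fewer have acyclic intersection, then the intersection of the whole family is nonempty and acyclic. Montejano [17] weakened the hypothesis, again for open sets. A recent survey is [18].

Chichilnisky [6] was led to this theorem by the study of markets, where a nonempty intersection of cones expresses limited arbitrage. She derived it from a duality between the singular homology of unions and that of intersections. Her statement [6, Proposition 2] allows sets that are not open, subject to an excision condition. It raises the question of how much regularity the theorem needs.

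The usual proof meets two obstacles. The Mayer–Vietoris sequence can fail for closed sets (Spanier [19, p. 188]), and a compact subset of $R^3$ can have singular homology in arbitrarily high degrees (Barratt and Milnor [2]). Neither fact decides the statement, and one might hope to rescue it by testing subfamilies of some larger size depending on $n$. For arbitrary sets, Goaoc, Paták, Patáková, Tancer, and Wagner [10] obtain a common point, but their homological hypotheses concern *all* proper subfamilies. For three continua in the plane the question was studied by Bogatyi [4] and by Karimov and Repovš [15], and answered affirmatively by Tymchatyn and Valov [20]. We know of no earlier answer in higher dimensions.

We show that the two conclusions behave differently. The first needs no regularity. Arbitrary subsets of $R^n$ satisfying Helly's hypothesis have a common point, and any two common points lie on a continuum of common points (Theorem 1). The second conclusion holds for arbitrary sets in the plane (Theorem 2). In $R^3$ it can fail for families of every size, even when all proper intersections and all unions are contractible (Theorem 3). Those examples are not compact, and the failure we exhibit is in degree one.

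Our main result is that, in one fixed dimension, acyclicity can fail in every degree $q\ge 0$ for compact sets. For every $r\ge2$ there are $r$ compact subsets of $R^9$ whose proper subfamilies have acyclic intersections and unions, and whose total intersection has nonzero reduced homology in all these degrees (Theorem 5 and Corollary 1). Thus $n+1$ sets at a time suffice to join two common points by a continuum, whereas for $n\ge9$ no fixed number suffices to join them by an arc. We do not claim that $9$ is the least such dimension.

The difficulty is to keep the dimension bounded as $r$ grows. Theorem 1 shows that a map into a space of low dimension must create new common points. Theorem 4 maps a family into a three-dimensional space in such a way that the new common points contain no arc.

Several ingredients are classical. Theorem 1 combines the duality of [6] with a chain version of the Knaster–Kuratowski–Mazurkiewicz argument (compare Horvath [14]). Theorem 2 adapts the approach of [20]. Theorem 3 uses the grope associated with Alexander's horned sphere [1, 5], and a count of commutators in the manner of Griffiths [11]. Theorem 4 rests on Bing's hereditarily indecomposable separators [3].

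Section 2 fixes the terminology. Section 3 proves the positive result, and §4 treats dimensions two and three. The main construction occupies §§5 and 6. Section 7 returns to the excisive families and the cones of [6].

## 2. Definitions

We use the notation of [6]. A *family* $\{U_\alpha\}_{\alpha\in S}$ is finite, and $\theta$ always denotes a nonempty subset of $S$. We write
$$U_\theta=\bigcap_{\alpha\in\theta}U_\alpha,\qquad U^\theta=\bigcup_{\alpha\in\theta}U_\alpha .$$
The symbol $H_q$ denotes reduced singular homology with integer coefficients, so that $H_{-1}(U)=0$ exactly when $U\ne\emptyset$. A space is *acyclic* if all its groups $H_q$ vanish. It is *weakly contractible* if it is nonempty and path connected and all its homotopy groups vanish. Weakly contractible spaces are acyclic.

**Definition 1.** A family satisfies **condition $A_k$** if $U_\theta$ is acyclic whenever $|\theta|\le k+1$. It satisfies **condition $B_k$** if the same is true of $U^\theta$. It satisfies **condition $A_k^-$** if $H_q(U_\theta)=0$ whenever $q+|\theta|\le k$.

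Condition $A_k$ implies $A_k^-$.

A *compactum* is a compact metrizable space, and a *continuum* is a nonempty connected compactum. A *Peano continuum* is a locally connected continuum. Maps are continuous, and $I=[0,1]$.

We use four facts about the dimension of separable metric spaces [9]:

- A countable union of closed sets of dimension at most $d$ has dimension at most $d$.
- The limit of an inverse sequence of spaces of dimension at most $d$ has dimension at most $d$.
- If a map of compacta $X'\to X$ has fibers of dimension at most $e$, then $\dim X'\le\dim X+e$.
- A compactum of dimension $d$ embeds in $R^{2d+1}$.

## 3. Duality and nonempty intersection

In this section the sets are arbitrary.

**Theorem 1.** *Let $\{U_\alpha\}_{\alpha\in S}$ be a family of subsets of $R^n$, $n\ge1$, satisfying $A_n^-$. Then $U_S$ is nonempty, and any two of its points lie in a continuum contained in $U_S$.*

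We begin with the part of the duality in [6] that survives on the level of chains. Let $\mathcal S(U)$ be the augmented singular chain complex of $U$, and put
$$\Sigma_\theta=\sum_{\alpha\in\theta}\mathcal S(U_\alpha)\subset\mathcal S(R^n).$$

**Proposition 1.** *If a family satisfies $A_m^-$, then the homology of every $\Sigma_\theta$ vanishes in degrees at most $m-1$.*

*Proof.* We use induction on $|\theta|$, for all integers $m$ at once. The case $|\theta|=1$ is part of the hypothesis. If $\theta=\theta'\sqcup\{\alpha\}$, there is an exact sequence
$$0\to\sum_{\beta\in\theta'}\mathcal S(U_\beta\cap U_\alpha)\to\Sigma_{\theta'}\oplus\mathcal S(U_\alpha)\to\Sigma_\theta\to0 .$$
The family $\{U_\beta\cap U_\alpha\}_{\beta\in\theta'}$ satisfies $A_{m-1}^-$, so the long exact sequence gives the result. ∎

*Proof of Theorem 1.* Both assertions use the following construction. Suppose chains $c_\theta\in\Sigma_\theta$ are given for certain $\theta$. Let $P_\alpha$ be the union of the images of those singular simplices which occur in these chains and lie in $U_\alpha$. It is a compact subset of $U_\alpha$. Take a cube $Q$ containing all the $P_\alpha$, and triangulate it with mesh less than a number $\delta$ to be chosen.

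There is a chain map $\rho$ from the singular to the simplicial chains of $Q$ which preserves augmentation and carries each singular simplex into the smallest subcomplex containing its image. It is built by induction on dimension, together with a chain homotopy to the identity, using the fact that simplicial and singular homology agree on every subcomplex.

Let $\Delta$ be the simplex with vertex set $S$. A labelling $\ell$ of the vertices of $Q$ by elements of $S$ is a simplicial map $Q\to\Delta$. Call a vertex $v$ *good* if $\operatorname{dist}(v,P_{\ell(v)})>2\delta$. Every simplex of $\rho(c_\theta)$ lies within $\delta$ of some $P_\alpha$ with $\alpha\in\theta$. Hence:

$(*)$ If all vertices of a simplex $s$ are good and $\theta$ is their set of labels, then no simplex of $\rho(c_\theta)$ meets $s$.

*Nonempty intersection.* By Proposition 1 we can construct, face by face, a chain map $c$ on the $n$-skeleton of $\Delta$ which preserves augmentation and has $c_\theta=c(\theta)\in\Sigma_\theta$. Suppose that $\bigcap P_\alpha=\emptyset$. For small $\delta$ we can label $Q$ so that every vertex is good. By $(*)$, the chain map $\rho c\ell$ of $Q$ into itself has all diagonal entries zero. Its Lefschetz number is $1$, because $Q$ is acyclic. This contradicts the Hopf trace formula.

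*Continua.* Let $x\ne y$ belong to $U_S$. Proposition 1 gives chains $c_\theta=D(\theta)\in\Sigma_\theta$ of degree $|\theta|$, for $|\theta|\le n$, with
$$\partial D(\alpha)=y-x,\qquad \partial D(\theta)=-D(\partial\theta)\quad(|\theta|\ge2).$$
The compact set $Z=\bigcap P_\alpha\subset U_S$ contains $x$ and $y$. Suppose they lie in different components of $Z$. Then there is a map $u:Q\to R$ with no zero on $Z$ and with $u(x)<0<u(y)$. For small $\delta$ we can label $Q$ so that every vertex within $\delta$ of $u^{-1}(0)$ is good. We take $x$ and $y$ to be vertices.

On the unaugmented simplicial chains of $Q$, put $T=\rho D\ell$ in degrees less than $n$, and $T=0$ in degree $n$. The operator $\phi=\partial T+T\partial$ sends each vertex to $y-x$ and vanishes in positive degrees. In degree $n$ this holds because its values are $n$-cycles of $Q$, which are zero.

Put $\chi(s)=1$ if $u>0$ at all vertices of $s$, and $\chi(s)=0$ otherwise. Write $\langle a,s\rangle$ for the coefficient of $s$ in a chain $a$. Then
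$$1=\sum_s(-1)^{\dim s}\chi(s)\langle\phi s,s\rangle
=\sum_{s\text{ a facet of }t}(-1)^{\dim s}\bigl(\chi(s)-\chi(t)\bigr)\langle\partial t,s\rangle\langle Ts,t\rangle .$$
If $\chi(s)\ne\chi(t)$, then $u$ has a zero on $t$. The vertices of $s$ are then good, and $\langle Ts,t\rangle=0$ by $(*)$. The last sum is therefore zero, a contradiction. ∎

## 4. Families in the plane and in three-space

We now turn to acyclicity. On the line there is nothing to prove, since acyclic sets are intervals.

**Theorem 2.** *If a family of subsets of $R^2$ satisfies $A_2^-$, then every $U_\theta$ is weakly contractible.*

*Proof.* The *hull* of a compact plane set $P$ is its union with its bounded complementary components. We use three classical facts [16]:

- If $P$ is a Peano continuum, its hull is an absolute retract, and each point of the hull not in $P$ is surrounded by a Jordan curve in $P$.
- Every map from a compact set $P\subset\mathbb C$ to $\mathbb C\setminus\{0\}$ is homotopic to a product of integer powers of functions $z-a$, with $a\notin P$.
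- A continuum which is not locally connected contains a nondegenerate continuum $C_0$ which is a limit of subcontinua disjoint from $C_0$.

Since $H_1(U_\alpha)=0$, the set $U_\alpha$ contains the inside of each of its Jordan curves. So $U_\theta$ contains the hull of each of its Peano continua, and its homotopy groups vanish in positive degrees. It is nonempty by Theorem 1. We prove by induction on $|\theta|$ that it is path connected, the cases $|\theta|\le2$ being assumed.

Let $1,2,3\in\theta$ and let $x\ne y$ belong to $U_\theta$. Choose arcs $J_i\subset U_{\theta\setminus\{i\}}$ from $x$ to $y$, for $i=1,2,3$. Let $K_i$ be the hull of the union of the two arcs other than $J_i$. Then $Z=K_1\cap K_2\cap K_3$ lies in $U_\theta$.

The points $x,y$ lie in one component of $Z$. Otherwise some map $Z\to\{1,-1\}$ separates them. Extend it over $P=(K_1\cap K_2)\cup(K_1\cap K_3)$ by sending the two pieces to the two closed half circles joining $1$ to $-1$. The extension has degree $\pm1$ on the loop $J_3-J_2$, so this loop winds about some $a\notin P$. Then $a\in K_1$, and hence $a\notin K_2\cup K_3$. It follows that $J_3-J_1$ and $J_1-J_2$ both have winding number zero about $a$, which is impossible.

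Let $C$ be the component of $Z$ containing $x$ and $y$. The complement of $Z$ is connected, and therefore so is that of $C$. By unicoherence of the plane, $\partial C$ is a continuum. It lies in $J_1\cup J_2\cup J_3$.

Suppose $\partial C$ were not locally connected, and take $C_0\subset\partial C$ as in the third fact. Some nonempty open part of $C_0$ is, for each $i$, either contained in $J_i$ or disjoint from it. That part contains an arc $J$. Near a point of $J$ other than its ends, $J_1\cup J_2\cup J_3$ coincides with $J$. Subsets of $\partial C$ disjoint from $C_0$ cannot approach such a point, a contradiction.

Thus $\partial C$ is a Peano continuum and is path connected. Each point of $C$ is joined to $\partial C$ by a segment in $C$, so $C$ is path connected. ∎

One more dimension changes the answer.

**Theorem 3.** *For every $r\ge2$ there is a family of $r$ subsets of $R^3$ such that $U_\theta$ is contractible for all $\theta\ne S$, and $U^\theta$ is contractible for all $\theta$, but $H_1(U_S)\ne0$.*

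*Proof.* We recall the construction of the closed grope. Start with a ball $B_\emptyset$ of diameter $1$ and its equator $\gamma_\emptyset$. Let $v$ be a finite word in $0,1$, and suppose we have a ball $B_v$ and a simple closed curve $\gamma_v\subset\partial B_v$. Span $\gamma_v$ inside $B_v$ by a disk with one tiny unknotted handle, and call this surface $T_v$. The two standard curves $\gamma_{v0},\gamma_{v1}$ of the handle meet in one point $c_v$ and bound disks on opposite sides of $T_v$. Thicken these disks, on their respective sides, to balls $B_{v0},B_{v1}\subset\operatorname{int}B_v$. We arrange that $\operatorname{diam}B_v\le2^{-|v|}$.

Put $G=\bigcup T_v$. Its closure is $\bar G=G\sqcup E$, where $E$ is a Cantor set with one point for each infinite word. Let $G_v$ be the union of the $T_w$ with $w$ beginning with $v$. Let $G^m=\gamma_\emptyset\cup\bigcup_{|w|<m}T_w$. Then $\bar G$ is obtained from $G^m$ by attaching the compact sets $\bar G_v$, $|v|=m$, along the curves $\gamma_v$.

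*Claim. If $C$ is dense in $E$, every set between $G\cup C$ and $\bar G$ is contractible.*

Choose for each $v$ a successor $v'\in\{v0,v1\}$ so that every sequence $v,v',v'',\dots$ converges to a point of $C$. To do so, repeatedly take a shortest word with no successor yet, and follow a branch from it to a point of $C$.

Let $D_v$ be an abstract disk with boundary $\gamma_v$. In $T_v$ the curve $\gamma_v$ is the commutator of $\gamma_{v0}$ and $\gamma_{v1}$. So there is a map $j_v:D_v\to T_v\cup D_{v'}$ fixing $\gamma_v$. Starting from any maps $d_v^0:D_v\to B_v$ fixing $\gamma_v$, put
$$d_v^{k+1}=(\mathrm{id}\cup d_{v'}^k)\,j_v .$$
Since the balls shrink geometrically, these converge uniformly to maps $d_v$. At each point the values are either eventually constant in $G_v$ or converge to the point of $C$ determined by $v,v',\dots$. Thus $d_v$ takes values in $\bar G_v\cap(G\cup C)$, and $d_v=(\mathrm{id}\cup d_{v'})j_v$.

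By Tietze's theorem there are maps $q_v:\bar G_v\to D_v$ fixing $\gamma_v$. Define $h_m:\bar G\to G\cup C$ to be the identity on $G^m$ and $d_vq_v$ on $\bar G_v$, for $|v|=m$. On such a $\bar G_v$, both $h_m$ and $h_{m+1}$ factor through
$$\mathrm{id}\cup d_{v0}\cup d_{v1}:\ T_v\cup D_{v0}\cup D_{v1}\longrightarrow\bar G_v\cap(G\cup C),$$
by maps fixing $\gamma_v$. The domain here is a contractible finite polyhedron, hence an absolute retract. So $h_m$ and $h_{m+1}$ are homotopic in $G\cup C$ by a homotopy which fixes $G^m$ and keeps each $\bar G_v$ in itself.

Concatenating these homotopies joins $h_0$ to the identity of $\bar G$, with values in $G\cup C$ except at the last instant. Since $h_0$ factors through a disk, the claim follows.

Let $e\in E$ correspond to $000\cdots$. Partition $E\setminus\{e\}$ into dense sets $C_1,\dots,C_r$, and put $U_i=\bar G\setminus C_i$. The claim applies to every union and every proper intersection. The total intersection is $G\cup\{e\}$.

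Let $a$ be a path from $c_\emptyset$ to $e$ which goes from $c_{0^m}$ to $c_{0^{m+1}}$ within $T_{0^{m+1}}$, for each $m$. Let $b$ be the same path with $m$ turns about $\gamma_{0^m1}$ inserted at $c_{0^m}$, for each $m$. If $H_1(U_S)=0$, the loop $ba^{-1}$ is a product of some number $k$ of commutators.

Fix $v=0^m$. There is a retraction of $T_v$ onto $\gamma_{v1}$ sending $\gamma_v$ and $\gamma_{v0}$ to $c_v$. Extend it to a retraction $U_S\to G_{v1}$ by sending everything outside $T_v\cup G_{v1}$ to $c_v$. This takes $ba^{-1}$ to a conjugate of $\gamma_{v1}^m$. Hence $\gamma_{v1}^m$ is a product of $k$ commutators in some finite stage of $G_{v1}$.

Each stage is homotopy equivalent to a wedge of two copies of the preceding one. By induction its fundamental group is free, and its boundary curve is nontrivial, being a commutator of nontrivial elements of different free factors. By Duncan and Howie [8], if the $m$th power of a nontrivial element of a free group is a product of $k$ commutators, then $m\le2k$. Taking $m>2k$ gives a contradiction. ∎

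## 5. Crooked sets and reduction of dimension

The intersection in Theorem 3 is path connected. To destroy that property we need continua which contain no arcs.

**Definition 2.** A metric space is *crooked* if, of any two continua in it that meet, one contains the other. It is *$\varepsilon$-crooked* if, of any two such continua, one lies in the open $\varepsilon$-neighborhood of the other.

The crooked continua are those usually called hereditarily indecomposable. A crooked space contains no arc, so its paths are constant. A crooked closed subset of a compactum has an $\varepsilon$-crooked neighborhood, for otherwise a Hausdorff limit of pairs of continua would violate the definition.

Bing [3] proved that two opposite faces of the Hilbert cube can be separated by a closed crooked set. Every separable metric space $K$ embeds in the Hilbert cube. It follows that $K\times I$ contains a closed crooked set separating $K\times0$ from $K\times1$.

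**Definition 3.** A compactum $F$ is *layered over* $C$ if there are closed sets $C=F_0\subset F_1\subset\dots\subset F_m=F$ with every $F_j\setminus F_{j-1}$ crooked.

Any closed set between $C$ and $F$ is then layered over $C$. Moreover, *every nonconstant path in $F$ lies in $C$*. Indeed, a path is locally constant while it is in the open set $F_m\setminus F_{m-1}$, so it is constant if it meets that set. Otherwise it lies in $F_{m-1}$, and induction applies.

**Theorem 4.** *Let $C$ be a nonempty compact subset of $R^3$. Let $V_1,\dots,V_r$ be closed subsets of a compactum $Y$ whose intersection is layered over a copy of $C$. Then there is a map $f$ from $Y$ to a compactum of dimension at most $3$ such that $f$ is one-to-one on $C$ and $\bigcap_if(V_i)$ is layered over $f(C)$.*

The idea is to concentrate the third dimension of the target on a crooked set. Away from that set there is then room for one more coordinate, and the operation can be repeated. Propositions 2–4 carry out the concentration. Proposition 5 uses the free coordinate to keep the image of a given crooked set crooked. All simplicial complexes below are countable and locally finite.

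**Proposition 2.** *Let $K$ be a complex of dimension at most $3$. Let $B\subset K\times I$ be a closed set separating $K\times0$ from $K\times1$, and let $O$ be an open neighborhood of $B$. There is a triangulation $L$ of $K\times I$, with every $\sigma\times I$ a subcomplex, and a map*
$$\eta:K\to L^{(2)}\cup N$$
*with $\eta(\sigma)\subset\sigma\times I$ for every simplex $\sigma$. Here $L^{(2)}$ is the $2$-skeleton, and $N$ is the union of the $3$-simplices of $L$ which lie in $O\cap(\sigma\times I)$ for some $3$-simplex $\sigma$.*

*Proof.* Subdivide the product cell structure so that every simplex of $L$ meeting $B$ lies in $O$. Write the complement of $B$ as a disjoint union of open sets $O_0\supset K\times0$ and $O_1\supset K\times1$. Let $\pi$ be the operator on chains which deletes the simplices not contained in $O_0$. The operator $\partial\pi-\pi\partial$ vanishes on each simplex missing $B$.

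Let $i_0,i_1$ be the chain maps given by the two ends of $K\times I$. Let $P$ be the subdivided prism operator, so that $\partial P+P\partial=i_1-i_0$. For a $3$-simplex $\sigma$, the chain
$$z_\sigma=(\partial\pi-\pi\partial)P\sigma=\partial\pi P\sigma+i_0\sigma+\pi P\partial\sigma$$
lies in $N\cap(\sigma\times I)$, and
$$\partial z_\sigma=(i_0+\partial\pi P)(\partial\sigma).\tag{1}$$

On the $1$-skeleton put $\eta(x)=(x,0)$. For a $2$-simplex $\tau$, the chain $\partial\pi P\tau$ is a $2$-cycle in the $2$-skeleton of $\tau\times I$. That skeleton is simply connected, so by the Hurewicz theorem the cycle is represented there by a sphere. Define $\eta$ on $\tau$ by adding this sphere to the inclusion of $\tau\times0$, keeping the boundary fixed.

For a $3$-simplex $\sigma$, the map $\eta|\partial\sigma$ now represents the cycle (1). It is therefore null-homologous in $(L^{(2)}\cup N)\cap(\sigma\times I)$. This complex is simply connected. By the Hurewicz theorem again, $\eta$ extends over $\sigma$ with values in it. ∎

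**Proposition 3.** *Let $K$ be a complex of dimension at most $3$. There are a separable metric space $M$, a closed crooked set $\Lambda\subset M$, and maps $h:K\to M$ and $p:M\to K$, such that*
$$\dim M\le3,\qquad\dim(M\setminus\Lambda)\le2,\qquad ph(\sigma)\subset\sigma\ \text{ for every simplex }\sigma .$$

*Proof.* Choose a metric $d$ on $K$, and give $K\times I^\infty$ the metric $d(x,x')+\sum_{j\ge1}2^{-j}|t_j-t'_j|$. Regard $K\times I^k$ as a subspace by adding zero coordinates, and let $p_k$ be the projection onto it. Exhaust $K$ by finite subcomplexes $E_0\subset E_1\subset\cdots$.

We construct complexes $K_k$, closed in $K\times I^k$, in which the part over each simplex of $K$ is a subcomplex. Let $N_k$ denote the union of the $3$-simplices of $K_k$. Start with $K_0=K$.

Given $K_k$, subdivide it to have mesh at most $2^{-k}$. Take a closed crooked set $B$ separating the ends of $K_k\times I$. The part of $K_k\times I$ over $E_k$ is compact, so $B$ has an open neighborhood $O$ whose part over $E_k$ is $2^{-k}$-crooked. Proposition 2 gives a complex $K_{k+1}=L^{(2)}\cup N$ and a map $\eta_k:K_k\to K_{k+1}$. We have
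$$p_k(K_{k+1})\subset K_k,\qquad p_k(N_{k+1})\subset N_k,\qquad N_{k+1}\subset O .$$

Define
$$M=\{x:p_k(x)\in K_k\text{ for all }k\},\qquad\Lambda=\{x:p_k(x)\in N_k\text{ for all }k\}.$$
As the inverse limit of the $K_k$, the space $M$ has dimension at most $3$. Each open set $\{x\in M:p_k(x)\notin N_k\}$ is an inverse limit of subsets of the spaces $K_j\setminus N_j$, $j\ge k$. These have dimension at most $2$, so $\dim(M\setminus\Lambda)\le2$.

Take two continua in $\Lambda$ that meet. For all large $k$ their images under $p_{k+1}$ lie in the part of $N_{k+1}$ over $E_k$. So one of the two continua lies within $2^{1-k}$ of the other. Letting $k\to\infty$ shows that one contains the other. Thus $\Lambda$ is crooked.

Finally, $\eta_k$ moves points by at most $2^{1-k}$, and it keeps the part over each simplex of $K$ over that simplex. The composites $\eta_k\cdots\eta_0$ therefore converge uniformly to a map $h:K\to M$. Take $p=p_0$. ∎

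**Proposition 4.** *Let $X$ be a compactum of dimension at most $3$, let $F\subset X$ be closed and nonempty, and let $\mathcal U$ be an open cover of $X\setminus F$. There are a map $g$ of $X$ onto a compactum $X'$ of dimension at most $3$, and a closed set $F'\supset g(F)$, such that:*

(a) *each fiber of $g$ is a single point of $F$ or lies in a member of $\mathcal U$;*

(b) *$F'\setminus g(F)$ is crooked;*

(c) *$\dim(X'\setminus F')\le2$.*

*Proof.* Put $W=X\setminus F$. Refine $\mathcal U$ to a countable, locally finite open cover $\mathcal V$ of $W$ in which no five members meet and each member satisfies $\operatorname{diam}V\le\operatorname{dist}(V,F)$. The members have compact closures in $W$, so the nerve $K$ is locally finite. Let $\kappa:W\to K$ be given by a subordinate partition of unity. Apply Proposition 3 to $K$.

Suppose $ph\kappa(w)=z$, and let $V$ be a vertex of the smallest simplex containing $z$. Then $V$ is a vertex of the smallest simplex containing $\kappa(w)$, so $w\in V$. Hence each fiber of $h\kappa$ lies in a member of $\mathcal V$. For the same reason the preimage of a compact set lies in finitely many members, so $h\kappa$ is proper.

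Let $g:X\to X'$ collapse each fiber of $h\kappa$ to a point. The diameters of these fibers tend to zero near $F$, so the equivalence relation is closed and $X'$ is a compactum. By properness, $g(W)$ is homeomorphic to $h\kappa(W)\subset M$. Put
$$F'=g\bigl(F\cup(h\kappa)^{-1}(\Lambda)\bigr).$$
Properties (a)–(c) follow. Since $g(W)$ is a countable union of compacta, the sum theorem gives $\dim X'\le3$. ∎

**Proposition 5.** *Let $f:Y\to X$ be a map of compacta and $F\subset X$ a closed set, with $\dim X\le3$ and $\dim(X\setminus F)\le2$. Let $Z\subset Y$ be a nonempty closed set with $Z\setminus f^{-1}(F)$ crooked. There is a map $\psi:Y\to I^\infty$, zero on $f^{-1}(F)$, such that $f'=(f,\psi)$ has the following properties:*

(a) *the compactum $X'=f'(Y)\cup(F\times0)$ has dimension at most $3$;*

(b) *$f'(Z)\setminus(F\times0)$ is crooked.*

*Proof.* Take a countable base of $Y$ closed under finite unions. Take a countable set of maps $u:X\to I$, supported in $X\setminus F$, such that at each point of $X\setminus F$ there are members of arbitrarily small support which are positive there. Enumerate the triples $(u_j,B_j^0,B_j^1)$ in which $B_j^0,B_j^1$ are basic sets with disjoint closures and
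$$Z\cap f^{-1}(\operatorname{supp}u_j)\subset B_j^0\cup B_j^1 .$$

Choose $\delta_j>0$, with $\delta_{j+1}\le\delta_j/2$, so that every point of $f^{-1}(\operatorname{supp}u_j)$ within $\delta_j$ of $Z$ lies in $B_j^0\cup B_j^1$. Let $a_j:Y\to I$ be $0$ on $B_j^0$ and $1$ on $B_j^1$. Let $b_j:Y\to I$ be $1$ within distance $\delta_j/2$ of $Z$, and $0$ at distance at least $\delta_j$ from $Z$. Put
$$\psi_j(y)=u_j(f(y))\,a_j(y)\,b_j(y).$$

Then $\psi_j(y)\in\{0,u_j(f(y))\}$ unless $\delta_j/2<\operatorname{dist}(y,Z)<\delta_j$. For a given $y$ the exception occurs for at most one $j$. Each fiber of the projection $X'\to X$ therefore lies in a countable union of products of an interval with a zero-dimensional compactum. So these fibers have dimension at most $1$. The part of $X'$ over any compact subset of $X\setminus F$ has dimension at most $3$, and the part over $F$ is $F\times0$. This proves (a).

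Let $x\notin F$. On $Z\cap f^{-1}(x)$ each $\psi_j$ takes at most two values, so it is constant on components. Two different components are separated by a partition of this compactum into two closed sets, and hence by some $\psi_j$. Thus the fibers of $f'|Z$ outside $F\times0$ are connected. It follows that continua in $f'(Z)\setminus(F\times0)$ have as preimages continua in $Z\setminus f^{-1}(F)$. If two of the former meet, so do their preimages, and then one contains the other. This proves (b). ∎

*Proof of Theorem 4.* Let $C=Z_0\subset\dots\subset Z_m=Z=\bigcap V_i$ be the given layers. We modify a triple $(f,X,F)$ finitely many times. Throughout, $f:Y\to X$ is a map to a compactum of dimension at most $3$, it is one-to-one on $C$, and $F\subset X$ is layered over $f(C)$.

Initially $X$ is a cube in $R^3$ containing $C$, the map $f$ is a Tietze extension of the inclusion of $C$, and $F=C$. Proposition 4 allows us to replace the triple by $(gf,X',F')$, and so to arrange that $\dim(X\setminus F)\le2$. We call this operation *concentration*.

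*First we arrange that $f(Z)\subset F$.* Suppose that $f(Z_{j-1})\subset F$. Concentrate. The set $Z_j\setminus f^{-1}(F)$ is crooked, so Proposition 5 applies to $Z_j$. Replace the triple by
$$\bigl(f',\ X',\ (F\times0)\cup f'(Z_j)\bigr).$$
This adds one crooked layer and gives $f(Z_j)\subset F$. Do this for $j=1,\dots,m$.

*Next we confine the common points to $F$.* For $y\notin Z$ put
$$\lambda_i(y)=\frac{\operatorname{dist}(y,V_i)}{\sum_k\operatorname{dist}(y,V_k)} .$$
The closed sets $V_i^*=Z\cup\{\lambda_i\ge1/r\}$ cover $Y$. We arrange, for $i=1,\dots,r$ in turn, that
$$f(V_i)\cap f(V_i^*)\subset F.\tag{2}$$

Suppose (2) holds for the indices $k<i$. Concentrate, using a cover of $X\setminus F$ no member of which meets both $f(V_k)$ and $f(V_k^*)$ for any $k<i$. By Proposition 4(a), these instances of (2) persist. Now adjoin to $f$ the real coordinate
$$y\mapsto\lambda_i(y)\operatorname{dist}(f(y),F),$$
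extended by zero on $Z$. It is continuous because $f(Z)\subset F$. Replace $F$ by $F\times0$, and $X$ by the union of $F\times 0$ with the new image. This compactum lies in $(F\times0)\cup((X\setminus F)\times R)$, so it has dimension at most $3$. Outside $f^{-1}(F)$ the new coordinate is zero on $V_i$ and positive on $V_i^*$. Hence (2) holds for $i$ as well.

At the end, let $x=f(y)$ belong to every $f(V_i)$. Since $y$ lies in some $V_i^*$, (2) gives $x\in F$. So $\bigcap f(V_i)$ is a closed set between $f(C)$ and $F$, and it is layered over $f(C)$. ∎

## 6. Intersections with homology in every degree

Attaching cones kills the homotopy of the proper intersections, but raises the dimension. Theorem 4 brings the dimension back down. We alternate the two operations.

**Theorem 5.** *Let $r\ge2$, and let $C$ be a nonempty compact subset of $R^3$. There is a family of $r$ compact subsets of $R^9$ such that:*

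(a) *$U_\theta$ and $U^\theta$ are weakly contractible for every $\theta\ne S$;*

(b) *$U_S$ contains a copy of $C$, and no path in $U_S$ joins different path components of $C$;*

(c) *$H_q(C)\to H_q(U_S)$ is an isomorphism for all $q\ge1$.*

*There is also a family of $r$ closed, unbounded subsets of $R^9$ satisfying* (b) *and* (c), *for which the sets in* (a) *are contractible.*

*Proof.* Let $S=\{1,\dots,r\}$. We construct compacta $X(m)$ of dimension at most $3$, with closed subsets $V_1(m),\dots,V_r(m)$ whose intersection is layered over a copy of $C$. Begin with $X(0)=V_i(0)=C$.

Form $Y$ by attaching to $X(m)$ one cone $\operatorname{Cone}_\theta X(m)$, along its base, for each $\theta\ne S$. Put
$$V_i'=V_i(m)\cup\bigcup_{\theta\ni i,\ \theta\ne S}\operatorname{Cone}_\theta V_i(m).$$
A point of $\operatorname{Cone}_\theta X(m)$ off the base belongs to no $V_j'$ with $j\notin\theta$. Hence $\bigcap V_i'=\bigcap V_i(m)$. Theorem 4 gives a map $f_m:Y\to X(m+1)$. We put $V_i(m+1)=f_m(V_i')$ and identify $C$ with $f_m(C)$.

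For $\theta\ne S$, the restrictions
$$f_m:V_\theta(m)\to V_\theta(m+1),\qquad f_m:V^\theta(m)\to V^\theta(m+1)\tag{3}$$
are null-homotopic, because they extend over the cones indexed by $\theta$.

*The closed family.* Let $T$ be the mapping telescope of $X(0)\to X(1)\to\cdots$. As a set it is the disjoint union of the products $X(m)\times[m,m+1)$. It is locally compact, separable and metrizable, and has dimension at most $4$. The telescopes $T_i$ of the sets $V_i(m)$ are closed in $T$, and their intersections and unions are formed level by level.

For $\theta\ne S$, the sets $T_\theta$ and $T^\theta$ are thus the telescopes of the maps (3). A telescope of null-homotopic maps is contractible: the maps can be replaced by constant ones and then factored through points (see [12, proof of Proposition A.11]).

The homology of $T_S$ is the direct limit of the homology of the sets $V_S(m)$. Since $V_S(m)$ is layered over $C$, its path components are those of $C$ together with single points. This gives (b) and (c) for $T_S$.

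Embed the one-point compactification of $T$ in the $9$-sphere, and remove the image of the point at infinity. This gives the closed family in $R^9$.

*The compact family.* Let $\tau:T\to[0,\infty)$ be the height, which is a proper map. Fix $c\in C$, and let $J=\{c\}\times[0,\infty)\subset T_S$. Let $T^*$ be the compactum obtained from the one-point compactification of $T$ by collapsing $J\cup\{\infty\}$ to a point $*$.

Let $W$ be the Warsaw circle, and let $w:[0,\infty)\to W$ be the continuous bijection which runs down the limit segment, along the connecting arc, and then along the sine curve. Every Peano continuum in $W$ lies in some $w([0,t])$. Indeed, otherwise it would contain a tail of the sine curve and the limit segment, and so would equal $W$, which is not locally connected.

The map
$$j:T\to T^*\times W,\qquad j(z)=\bigl([z],w(\tau(z))\bigr),$$
is continuous and one-to-one. Each $j(T_i)$ is compact, and so is $j(T)$, since images of points with $\tau\to\infty$ accumulate only on $\{*\}\times W=j(J)$.

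Every singular simplex in $j(T)$ lies in some $j(\tau^{-1}[0,t])$, where $j^{-1}$ is continuous. So $j$ identifies the singular complex of each subset of $T$ with that of its image. The sets $U_i=j(T_i)$ therefore satisfy (a)–(c). By the sum theorem $\dim j(T)\le4$, so $j(T)$ embeds in $R^9$. ∎

**Corollary 1.** *For every $k\ge0$ there is a family of $k+2$ compact subsets of $R^9$ which satisfies $A_k$ and $B_k$, and for which $H_q(U_S)\ne0$ for every $q\ge0$.*

*Proof.* Consider a sequence of $2$-spheres in $R^3$, mutually tangent at one point, with radii tending to zero. Barratt and Milnor [2] proved that their union has nonzero rational singular homology in every degree $q\ge2$. Let $C$ be this union together with a disjoint circle, and apply Theorem 5 with $r=k+2$. ∎

**Example 1.** The word "continuum" in Theorem 1 cannot be replaced by "arc", even for compact sets. Take $r\ge11$ in Theorem 5, and let $C$ consist of two points. The family satisfies $A_9$, so these points lie on a continuum in $U_S$. They are joined by a path in the intersection of any $r-1$ of the sets, and by no path in $U_S$.

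## 7. Excisive families and cones of prices

A family is called *excisive* in [6] if the interiors of its members, relative to $U^S$, cover $U^S$. Proposition 2 of [6] asserts that an excisive family in $R^n$ satisfying $A_n$ satisfies every $A_k$ and $B_k$, and consequently has a common point. By Theorem 1, the last assertion holds without excision. The first requires more than excision for the family as a whole.

**Corollary 2.** *For every $n\ge3$ and $k\ge0$ there is an excisive family in $R^n$ which satisfies $A_k$ but not $A_{k+1}$.*

*Proof.* Take the family of Theorem 3 with $r=k+2$, and adjoin a ball containing all its members. The ball is the union of the new family, which is therefore excisive. The only new intersection is the ball itself. ∎

This does not affect the open convex cones to which the proposition is applied in [6]. For general cones the results take the following form. By a *cone of prices* we mean any subset of the open positive orthant of $R^n$ that is invariant under multiplication by positive scalars.

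**Corollary 3.** *Consider finite families of cones of prices in $R^n$, $n\ge2$, not assumed open or convex.*

(a) *Condition $A_{n-1}$ implies that the cones have a nonempty, connected intersection.*

(b) *If $n\le3$, it also implies that the intersection is acyclic.*

(c) *If $n\ge4$, there is no $k$ for which $A_k$ and $B_k$ together imply that the intersection is acyclic.*

(d) *If $n\ge10$, there is no $k$ for which they imply that it is path connected.*

*Proof.* A cone of prices is the product of $(0,\infty)$ with its trace on the open price simplex, and that simplex is homeomorphic to $R^{n-1}$. Apply Theorems 1, 2 and 3 and Corollary 1, respectively. ∎

One question remains. For $3\le n\le8$ we do not know whether some condition $A_k$, with $k$ depending only on $n$, forces the intersection of a family in $R^n$ to be path connected.
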